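# Tracking the maximum of a changing function without a metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tree-based bandit algorithms can optimize a noisy function that is smooth only around its maximizer, and only with respect to a given partitioning. In this setting, Shang, Kaufmann and Valko (2019) bound the cumulative regret of HCT by $O((\log n)^{1/(d+2)}n^{(d+1)/(d+2)})$, where $d$ is the near-optimality dimension of a function that stays the same for all $n$ rounds. We remove this stationarity. Our algorithm CRO has regret $O(n^{(d+1)/(d+2)})$ even if an adaptive adversary replaces the function at every round, provided that the maximizer stays in place. We also determine the exact order of the regret when the functions are only at total distance $\Lambda$ from such a sequence. We then give a wrapper, PRO, for a maximizer that takes $L$ successive positions. Its regret against an oblivious adversary is $\widetilde O(L^{1/(d+2)}n^{(d+1)/(d+2)}+\Lambda)$, which is optimal up to logarithmic factors. Neither algorithm knows $d$, $L$ or $\Lambda$. As a by-product, we settle the open question of the regret of HOO under local smoothness.

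**Keywords:** continuously-armed bandits, black-box optimization, non-stationary rewards

## 1. Introduction

Black-box optimization is often used to tune a system while it is running. The learner tries a configuration $x_t\in\mathcal X$ at round $t$ and observes a noisy reward. The response of a running system rarely stays fixed, so the mean reward is a function $f_t$ that depends on the round. The best configuration, however, may change much less often than the function does.

The theory is most developed for a fixed function. Zooming (Kleinberg et al., 2008), HOO (Bubeck et al., 2011) and HCT (Azar et al., 2014) refine the search space where rewards are high. Their regret depends on a dimension $d$ of the near-optimal region, which can be much smaller than the dimension $D$ of the space. Grill et al. (2015) replaced the metric assumptions of these works by one condition on the cells that contain a maximizer. The main theorem of Shang et al. (2019, Theorem 2) states that this condition is enough for HCT to have expected regret
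$$O\big((\log n)^{1/(d+2)}\,n^{(d+1)/(d+2)}\big).\tag{1}$$
Later metricless results include the simple regret bounds of Bartlett et al. (2019) and Gabillon et al. (2020). For a fixed Lipschitz function, Potfer and Perchet (2026) give finer bounds in terms of level sets.

We extend (1) to changing functions and keep the smoothness assumption local.

- **Fixed maximizer (Theorem 3).** The bound (1) holds, without its logarithm, when an adaptive adversary picks a new function at every round. If the functions deviate from the assumptions by a total of $\Lambda$, the regret against a fixed point at which they are smooth is $O(n^{(d+1)/(d+2)}+n^{(d+1)/(D+2)}\Lambda^{(D-d)/(D+2)})$.
- **Moving maximizer (Theorem 7).** If the maximizer takes $L$ successive positions and the adversary is oblivious, the regret against the best point of each round is $\widetilde O(L^{1/(d+2)}n^{(d+1)/(d+2)}+\Lambda)$. Changes that leave the maximizer in place are not counted in $L$.
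- **Optimality (Theorem 11).** The first result is tight up to constants, and the second up to logarithms.

The closest results on changing functions assume smoothness on the whole space. For Lipschitz functions on $[0,1]$, Nguyen et al. (2025) obtain $\widetilde O(L^{1/3}n^{2/3})$ with $L$ significant shifts, which is the rate of the ambient dimension. Corollary 8 recovers it, and the rate of Theorem 7 is smaller by a power of $n/L$ when $d<D$. Kang et al. (2023) obtain $\widetilde O((1+\Lambda^{1/(d+2)})n^{(d+1)/(d+2)})$ with high probability for a fixed Lipschitz function under an unknown corruption budget $\Lambda$. Podimata and Slivkins (2021) compete with the best fixed point under adversarial Lipschitz rewards. Their adversarial zooming dimension can be small when our $\Lambda$ is large, so neither result contains the other.

Several of our tools are borrowed. Square-root regularization comes from Audibert and Bubeck (2009). Bounding the regret by a fraction of itself follows Wei and Luo (2018) and Zimmert and Seldin (2021). Subcells inherit estimates as in Podimata and Slivkins (2021). Random replays at many time scales come from Auer et al. (2019) and Wei and Luo (2021), and were used to track the best of finitely many arms by Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023). To our recollection, Zhang (2026) lets subroutines on dyadic intervals accumulate their advantage over a main learner, also with finitely many arms. Our restart schedule is in the spirit of Luby et al. (1993). The new ingredients are a regularizer defined as a *minimum over all cuts of the tree*, and the use of its value as an observable regret certificate that drives the restarts.

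**Paper outline** Section 2 gives the setting. Section 3 describes CRO and proves the bound for a fixed maximizer. Section 4 treats a moving maximizer, and Section 5 states the lower bounds. The longer proofs are in the appendices.

## 2. Smoothness assumptions for a changing function

At round $t$, the environment chooses a measurable $f_t:\mathcal X\to[0,1]$, possibly depending on the past. The learner then draws $x_t$ and observes $r_t\in[0,1]$, whose conditional mean is $f_t(x_t)$. We write $\mathbb E_t$ for the expectation given everything determined before $x_t$ is drawn. The environment is *oblivious* if the conditional law of $r_t$ is a function of $(t,x_t)$ fixed in advance.

Let $f_t^\star\triangleq\sup f_t$ and $\Delta_t(x)\triangleq f_t^\star-f_t(x)$. The cumulative regret is
$$R_n\triangleq\sum_{t=1}^n\Delta_t(x_t).$$
For a fixed function, this is the regret bounded in (1).

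### 2.1. Covering tree and reference sequences

The learner is given a hierarchical partitioning $\mathcal P$. Its root is $\mathcal X$, and each cell $v$, of depth $h(v)$, is the disjoint union of $K\ge2$ nonempty measurable children. Each cell has a representative point. We let $h(x,y)\in\mathbb N\cup\{\infty\}$ be the largest depth at which $x$ and $y$ share a cell. A *cut* is a finite partition of $\mathcal X$ into cells.

Like HCT, the learner knows $\nu>0$ and $\rho\in(0,1)$. We set $D\triangleq\ln K/\ln(1/\rho)$.

**Assumption 1 (local smoothness; Grill et al., 2015)** *The function $g$ attains its maximum $g^\star$ at $x^\star$, and $g\ge g^\star-\nu\rho^{h(v)}$ on every cell $v$ that contains $x^\star$.*

**Definition 1 (near-optimality dimension)** *For $C\ge1$ and $d\in[0,D]$, let $\mathcal F(x^\star)$ be the set of measurable $g:\mathcal X\to\mathbb R$ that satisfy Assumption 1 at $x^\star$ and have, for every $h$, at most $C\rho^{-dh}$ cells $v$ of depth $h$ with $\sup_v g\ge g^\star-3\nu\rho^h$.*

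These are the conditions under which (1) is proved. The restriction $d\le D$ loses nothing, since there are $\rho^{-Dh}$ cells of depth $h$. We measure an arbitrary sequence $(f_t)$ by its distance to this class.

**Definition 2 (reference sequence)** *A reference sequence consists of deterministic points $x_t^\star$ and functions $g_t\in\mathcal F(x_t^\star)$, each determined before $x_t$ is drawn. Its* phases *are the maximal intervals on which $x_t^\star$ is constant, and $L$ is their number. Its* deviation *is $\Lambda\triangleq\mathbb E\sum_{t\le n}e_t$, where $e_t\triangleq\|f_t-g_t\|_\infty$.*

The deviation plays the role of the corruption budget of Lykouris et al. (2018). References appear only in the analysis, so our bounds hold for all choices of $(C,d)$ and of the reference at once. Throughout,
$$\kappa\triangleq\frac{2KC\max(1,\nu)^d}{1-\rho},\qquad \omega(\tau)\triangleq\kappa^{\frac1{d+2}}\,\tau^{\frac{d+1}{d+2}}.$$

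Finally, let $b_v\triangleq\min(1,\nu\rho^{h(v)})$ and define the *smoothed value*
$$\underline f_t(x)\triangleq\inf_{v\ni x}\Big(\inf_v f_t+b_v\Big)\le f_t(x).$$
Equality holds whenever $f_t\ge f_t(x)-\nu\rho^{h(v)}$ on all cells $v\ni x$, whether or not $x$ is a maximizer. On a cell $v\ni x_t^\star$, we have both $f_t+\nu\rho^{h(v)}\ge g_t^\star-e_t\ge f_t^\star-2e_t$ and $f_t+1\ge f_t^\star$. Hence
$$\underline f_t(x_t^\star)\ge f_t^\star-2e_t.\tag{2}$$

## 3. CRO under local smoothness with a fixed maximizer

A new analysis of HCT would not be enough, because every deterministic algorithm can have linear regret even when $L=1$, $\Lambda=0$ and $d=0$. To see this, let $(x_t)$ be the points it plays when all rewards equal $1/2$. Choose $x^\star$ in a child of the root that receives at most $n/2$ of these points. Let $g(y)=-\eta\rho^{h(x^\star,y)}$ with $\eta=\min(1,\nu)/4$, and let $f_t=g-g(x_t)+1/2$. Without noise, all rewards equal $1/2$ and the regret is at least $\eta n/2$. We therefore use a randomized algorithm.

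### 3.1. Description of CRO

CRO (**c**ut-**r**egularized **o**ptimization) works at round $t$ with the cells of depth $H_t\triangleq\min\{h\ge0:\nu\rho^h\le t^{-1/2}\}$, which we call *leaves*. For a distribution $q$ on the leaves, $q(v)$ is the mass inside the cell $v$. For a cut $\mathcal C$ of depth at most $H_t$, let
$$\gamma_t(q,\mathcal C)\triangleq\sum_{v\in\mathcal C}\Big(3\sqrt{q(v)/t}+b_v\,q(v)\Big),\qquad\gamma_t(q)\triangleq\min_{\mathcal C}\gamma_t(q,\mathcal C).$$
The first term is the cost of learning one value per cell, and the second is the cost of ignoring what happens inside the cells. The best cut is fine where $q$ is large and coarse elsewhere.

For a distribution $\mu$ on these cuts, let $\gamma_t(q,\mu)$ be the average of $\gamma_t(q,\mathcal C)$, and let $\mu(v)$ be the probability that $v\in\mathcal C$. Note that $\sum_{v\ni x}\mu(v)=1$ for every $x$. The algorithm maintains a cumulative loss estimate $\widehat\ell_t:\mathcal X\to\mathbb R$ that is constant on the leaves.

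---

**Algorithm 1: CRO**

**Input:** $\mathcal P,\nu,\rho$. **Initialize:** $\widehat\ell_0\equiv0$. For $t=1,2,\dots$:

1. Compute a saddle point $(q_t,\mu_t)$, maximal in $q$ and minimal in $\mu$, of
$$F_t(q,\mu)\triangleq t\,\gamma_t(q,\mu)-\langle q,\widehat\ell_{t-1}\rangle.$$
2. Draw a leaf from $q_t$, play its representative $x_t$, and observe $r_t$.
3. For every cell with $\mu_t(v)>0$, set
$$z_t(v)\triangleq\frac{(1-r_t)\mathbf 1\{x_t\in v\}}{q_t(v)}+1-b_v.$$
4. Set $\widehat\ell_t(x)\triangleq\widehat\ell_{t-1}(x)+\sum_{v\ni x}\mu_t(v)z_t(v)$, and report the *certificate* $c_t\triangleq2\gamma_t(q_t)$.

---

A saddle point exists because $F_t$ is continuous, concave in $q$ and linear in $\mu$ on a product of simplices. It satisfies $\gamma_t(q_t,\mu_t)=\gamma_t(q_t)$.

Step 3 is well defined. If $\mu_t(v)>0=q_t(v)$, mixing $q_t$ with a small weight $s$ of the uniform distribution would gain order $\sqrt s$ and lose $O(s)$, contradicting maximality. The cut $\{\mathcal X\}$ shows that $0\le c_t\le8$.

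### 3.2. Analysis of CRO

We now state our main result for a fixed maximizer.

**Theorem 3** *For every environment, every $n$, and every reference sequence with one phase and deviation $\Lambda$, CRO satisfies*
$$\mathbb E[R_n]\le252\,\omega(n)+22\,\Lambda.\tag{3}$$
*Moreover, for every $x\in\mathcal X$,*
$$\mathbb E\sum_{t=1}^n\big(\underline f_t(x)-f_t(x_t)\big)\le\frac{272}{\rho}\max\Big\{\omega(n),\ \kappa^{\frac1{D+2}}\,n^{\frac{d+1}{D+2}}\,\Lambda^{\frac{D-d}{D+2}}\Big\}.\tag{4}$$

The setting of (1) is the special case $f_t=g_t=f$. The bound (3) remains $252\,\omega(n)$ when the near-optimal regions move arbitrarily from round to round.

The bound (4) is sublinear in $\Lambda$. It equals the stationary rate up to $\Lambda=\omega(n)$, and it reaches the order $n^{(D+1)/(D+2)}$ at $\Lambda=n$. This last rate holds for every sequence $(f_t)$, as a constant reference with $d=D$ shows.

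The proof rests on two lemmas. The first says that the certificates bound the regret, with no assumption on the functions. It is proved in Appendix A.

**Lemma 4** *Let $T\le n$ be a random number of rounds such that $\{T\ge t\}$ is determined before $x_t$ is drawn. For every $x\in\mathcal X$,*
$$\mathbb E\sum_{t\le T}\big(\underline f_t(x)-f_t(x_t)\big)\le\mathbb E\sum_{t\le T}c_t.$$

The second lemma provides a cheap cut for each function of the class. Since $\gamma_t$ is a minimum over cuts, the analysis may use a different cut at every round.

**Lemma 5** *Let $g\in\mathcal F(x^\star)$, $\varepsilon\in(0,1)$ and $m\in\mathbb N$. There is a cut $\mathcal C$ of depth at most $H\triangleq\min\{h\ge0:\nu\rho^h\le\varepsilon\}$ such that $a_v\triangleq\max(\nu\rho^{h(v)},\varepsilon)$ satisfies*
$$a_v\le\varepsilon+\frac{\rho^m}3\big(g^\star-g(y)\big)\ \text{ for all }y\in v\in\mathcal C,\qquad\sum_{v\in\mathcal C}\frac1{a_v}\le\frac{\kappa\,\rho^{-(D-d)m}}{\varepsilon^{d+1}}.$$

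**Proof** If $H=0$, take $\mathcal C=\{\mathcal X\}$. Otherwise, call a cell of depth $h$ *good* if $\sup_vg\ge g^\star-3\nu\rho^{h-m}$, and let $C_m\triangleq C\rho^{-(D-d)m}$.

There are at most $C_m\rho^{-dh}$ good cells of depth $h$. For $h\ge m$, this holds because the ancestor of a good cell at depth $h-m$ is counted in Definition 1 and has $\rho^{-Dm}$ descendants of depth $h$. For $h<m$, it holds because $K^h\le C_m\rho^{-dh}$.

Form $\mathcal C$ by stopping each branch at its first cell that is not good or has depth $H$. Cells of depth $H$ have $a_v=\varepsilon$. The other cells of $\mathcal C$ are not good, so $a_v=\nu\rho^{h(v)}\le\rho^m(g^\star-g(y))/3$ on them. This proves the first claim.

The root is good, so each cell of $\mathcal C$ has a good parent. Since $\nu\rho^{H-1}>\varepsilon$, the cut has at most $KC_m(\nu/\varepsilon)^d$ cells at each depth. The second claim follows from
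$$\frac1\varepsilon+\sum_{h=1}^{H-1}\frac1{\nu\rho^h}\le\frac2{(1-\rho)\varepsilon}.\qquad\blacksquare$$

**Proof of Theorem 3** Fix $m\in\mathbb N$. Let $\chi\triangleq(D-d)/(d+2)$ and $\varepsilon_t\triangleq\rho^{-m\chi}(\kappa/t)^{1/(d+2)}\ge t^{-1/2}$. We claim that
$$c_t\le\tfrac56\rho^m\big(\mathbb E_t[\Delta_t(x_t)]+2e_t\big)+21\varepsilon_t.\tag{5}$$
If $\varepsilon_t\ge1$, this follows from $c_t\le8$. Otherwise, Lemma 5 applied to $g_t$ and $\varepsilon_t$ gives a cut of depth at most $H_t$. Using $b_v\le a_v$ and $3\sqrt{q/t}\le aq/4+9/(ta)$, we get
$$\gamma_t(q_t)\le\sum_{v\in\mathcal C}\Big(\tfrac54a_vq_t(v)+\frac9{ta_v}\Big)\le\tfrac54\varepsilon_t+\tfrac5{12}\rho^m\,\mathbb E_t[g_t^\star-g_t(x_t)]+9\varepsilon_t.$$
Since $g_t^\star-g_t\le\Delta_t+2e_t$, this proves (5).

Let $S\triangleq\mathbb E\sum_{t\le n}c_t$. Lemma 4 at the common maximizer and (2) give $\mathbb E[R_n]\le S+2\Lambda$. Summing (5), with $\sum_{t\le n}(\kappa/t)^{1/(d+2)}\le2\omega(n)$, yields
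$$S\le\tfrac56\rho^m(S+4\Lambda)+42\rho^{-m\chi}\omega(n).$$
Since $S$ is finite and $\rho^m\le1$,
$$S\le20\rho^m\Lambda+252\rho^{-m\chi}\omega(n).\tag{6}$$

Taking $m=0$ proves (3). By Lemma 4, the left-hand side of (4) is at most $S$. If $\Lambda\le\omega(n)$, then $m=0$ also proves (4). Otherwise, let $\theta\triangleq(\omega(n)/\Lambda)^{1/(1+\chi)}$ and choose $m$ with $\theta\le\rho^m<\theta/\rho$. Then (6) gives
$$S\le(20/\rho+252)\,\omega(n)^{1/(1+\chi)}\Lambda^{\chi/(1+\chi)},$$
which implies (4) because $1+\chi=(D+2)/(d+2)$. ∎

Lemma 5 also answers the question left open by Shang et al. (2019). The proof, in Appendix D, bounds the *total* regret of the rounds that pass through a cell. It therefore needs no control of the worst point of that cell.

**Proposition 6** *If $f_t=f\in\mathcal F(x^\star)$ for all $t$, then HOO with parameters $(\nu,\rho)$ satisfies* (1).

## 4. PRO that does not need to know when the maximizer moves

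### 4.1. Parallel restarted optimization

PRO (**p**arallel **r**estarted **o**ptimization) runs in episodes. Each episode has a *main* copy of CRO, and short-lived *challenger* copies that are launched at random. A score adds up the certificates of the main copy, the cost of the challengers, and their advantage over the main copy. The episode ends when the score reaches a threshold. The right threshold depends on $d$, $L$ and $\Lambda$, so PRO spends about the same total on every candidate threshold.

Let $n\ge3$ and $N\triangleq\lceil\log_2n\rceil$. In an episode starting at round $s$, the *block* of level $j$ and index $k$ is
$$J=\{s+(k-1)2^j,\dots,s+k2^j-1\}.$$
It is *eligible* if $1\le j\le N$ and $k\ge2$. We write $k_J$ for its index and set $\sigma_J\triangleq5\sqrt{|J|\ln n}$.

---

**Algorithm 2: PRO**

**Input:** $\mathcal P,\nu,\rho,n$. Repeat until round $n$:

1. Choose $M\in\{1,2,4,\dots,2^N\}$ minimizing $(n_M+1)M$, where $n_M$ counts the earlier episodes with threshold $M$. Start an episode with a fresh main copy.
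2. At each round $t$ of the episode:
   - Activate each eligible block $J$ that starts at $t$, independently with probability $k_J^{-1/2}$. Give each activated block a fresh challenger.
   - Draw a label $\iota_t$ uniformly from $\{0,\dots,N\}$. If $\iota_t=0$, the main copy plays one step. If $\iota_t=j\ge1$ and the current block of level $j$ is active, its challenger plays one step. Otherwise, draw $x_t$ from the next distribution of the main copy and update nothing.
   - For each active block $J$, of level $j$, let
   $$Z_J(t)\triangleq\sum_{u\in J,\,u\le t}r_u\big(\mathbf 1\{\iota_u=j\}-\mathbf 1\{\iota_u=0\}\big).$$
   - Let $\Gamma_t$ be the sum of the certificates reported so far by the main copy, and let
   $$W_t\triangleq\Gamma_t+\sum_{J\text{ active, started}}\big(\sigma_J+|Z_J(t)|\big)+\sum_{J\text{ active, completed}}\sqrt{k_J}\,\big(Z_J(t)-\sigma_J\big)_+.$$
   End the episode if $W_t\ge M$.

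---

### 4.2. Upper bound on the regret of PRO

**Theorem 7** *There is a numerical constant $\alpha$ such that, for every oblivious environment and every deterministic reference sequence with $L$ phases and deviation $\Lambda$, PRO satisfies*
$$\mathbb E[R_n]\le\alpha(\ln n)^{7/2}\Big((\kappa L)^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}+\Lambda\Big).$$

Other measures of change follow by choosing the reference.

**Corollary 8** *Suppose that the environment is oblivious and that each $f_t$ belongs to $\mathcal F(y_t)$ for some $y_t$.*

*(i) With $V\triangleq\sum_{t<n}\|f_{t+1}-f_t\|_\infty$, PRO has expected regret $\widetilde O\big(n^{\frac{d+1}{d+2}}+V^{\frac1{d+3}}n^{\frac{d+2}{d+3}}\big)$.*

*(ii) Suppose that the rounds can be split into $L$ intervals $I$, each with a point $u_I$ such that $\sum_{t\in I}(f_t^\star-\underline f_t(u_I))\le\lambda|I|^{\frac{d+1}{d+2}}$. Then PRO has expected regret $\widetilde O\big((1+\lambda)L^{\frac1{d+2}}n^{\frac{d+1}{d+2}}\big)$.*

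**Proof** For (i), split the rounds into $L$ intervals of length at most $\lceil n/L\rceil$, and let $g_t$ be the first function of the interval containing $t$. Then $\Lambda\le nV/L$. Take $L=\max(1,\lceil n^{1/(d+3)}V^{(d+2)/(d+3)}\rceil)$.

For (ii), set $g_t(y)\triangleq\max\{f_t(y),f_t^\star-\nu\rho^{h(u_I,y)}\}$ for $t\in I$. This function satisfies Assumption 1 at $u_I$, and $e_t\le f_t^\star-\underline f_t(u_I)$.

Let $m_0\triangleq\lfloor\ln3/\ln(1/\rho)\rfloor$. At depth $h$, the second term of the maximum adds at most $K^{\min(h,m_0)}$ cells to the count of Definition 1. By Assumption 1, $f_t$ already has that many around $y_t$. So $g_t\in\mathcal F(u_I)$ with constant $2C$, and concavity gives $\Lambda\le\lambda L^{1/(d+2)}n^{(d+1)/(d+2)}$. ∎

For 1-Lipschitz functions on $[0,1]$ with the dyadic partitioning, $\nu=1$ and $\rho=1/2$, we have $\underline f_t=f_t$ and $D=1$. Part (ii) with $d=1$ then gives the rate $\widetilde O(L^{1/3}n^{2/3})$ for significant shifts.

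The proof of Theorem 7, in Appendix B, studies an episode that starts at round $s$ and is never stopped. Let $\delta_u$ be the mean of $\Delta_u$ under the distribution of the main copy at round $u$. For a set $I$ of rounds, define
$$X(I)\triangleq\frac1{N+1}\sum_{u\in I}\delta_u,\qquad\Lambda(I)\triangleq\sum_{u\in I}e_u,\qquad\beta(\tau)\triangleq514\sqrt{\ln n}\;\omega(\tau).$$
Let $Y_J(t)$ be the regret of the points played by the challenger of $J$ up to round $t$. The first lemma says that a small score implies a small regret, even across phases.

**Lemma 9** *With probability at least $1-3n^{-3}$, for all $t\in[s,n]$,*
$$X([s,t])\le16W_t+44\Lambda([s,t])+271\ln n\sum_{\text{phases }I}\beta(|I\cap[s,t]|),\tag{7}$$
$$\sum_{J\text{ active}}Y_J(t)\le N\,X([s,t])+W_t.\tag{8}$$

The second lemma says that the score tends to stay small inside a phase.

**Lemma 10** *If $[s,t]$ lies in one phase and $M\ge16N\big(\beta(t-s+1)+22\Lambda([s,t])\big)$, then $\max_{s\le u\le t}W_u<M$ with probability at least $1/2$.*

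Lemmas 4 and 9 bound the regret in terms of the sum of the thresholds used. Lemma 10 shows that one suitable threshold is used only $O(L)$ times in expectation. The selection rule then bounds the total spent on every other threshold.

## 5. Lower bounds

The rates above cannot be improved, even by an algorithm that knows $d$, $L$ and $\Lambda$. The proof is in Appendix C.

**Theorem 11** *There are $C_0,c_0>0$, depending only on $K,\nu,\rho$, such that the following holds for all $C\ge C_0$, $d\in[0,D]$, $1\le L\le n$, $\Lambda\in[0,n]$, and every algorithm.*

*(i) Some oblivious environment has a reference with at most $L$ phases and deviation at most $\Lambda$, and*
$$\mathbb E[R_n]\ge c_0\big(L^{\frac1{d+2}}n^{\frac{d+1}{d+2}}+\Lambda\big).$$

*(ii) Some oblivious environment has a reference with one phase and deviation at most $\Lambda$, and for some $x$ the left-hand side of* (4) *is at least*
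$$c_0\max\big\{n^{\frac{d+1}{d+2}},\ n^{\frac{d+1}{D+2}}\Lambda^{\frac{D-d}{D+2}}\big\}.$$

## 6. Discussion

Under local smoothness, the regret depends on how often the maximizer moves. Other changes within the class do not affect its order.

Like HCT, our algorithms need $(\nu,\rho)$. For cumulative regret, full adaptation to unknown smoothness is impossible in general (Locatelli and Carpentier, 2018). Our guarantees hold in expectation, and PRO requires an oblivious environment. CRO is also more expensive than HCT, since round $t$ solves a convex program over $O(t^{D/2})$ leaves, and we have not tested it numerically. We do not know whether the logarithmic factors in Theorem 7 can be removed.

## References

Y. Abbasi-Yadkori, A. György, and N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *Journal of Machine Learning Research*, 2023.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, 2009.

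P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *Conference on Learning Theory*, 2019.

M. G. Azar, A. Lazaric, and E. Brunskill. Online stochastic optimization under correlated bandit feedback. In *International Conference on Machine Learning*, 2014.

P. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *Algorithmic Learning Theory*, 2019.

S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 2011.

V. Gabillon, R. Tutunov, M. Valko, and H. Bou Ammar. Derivative-free & order-robust optimisation. In *International Conference on Artificial Intelligence and Statistics*, 2020.

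J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. In *Neural Information Processing Systems*, 2015.

Y. Kang, C.-J. Hsieh, and T. C. M. Lee. Robust Lipschitz bandits to adversarial corruptions. In *Neural Information Processing Systems*, 2023.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *Symposium on Theory of Computing*, 2008.

A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. In *Conference on Learning Theory*, 2018.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *Symposium on Theory of Computing*, 2018.

N. Nguyen, S. Gaucher, and C. Vernade. Non-stationary Lipschitz bandits. In *Neural Information Processing Systems*, 2025.

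C. Podimata and A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. In *Conference on Learning Theory*, 2021.

M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.

X. Shang, E. Kaufmann, and M. Valko. General parallel optimization without a metric. In *Algorithmic Learning Theory*, 2019.

J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. In *Conference on Learning Theory*, 2022.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *Conference on Learning Theory*, 2018.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *Conference on Learning Theory*, 2021.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. Preprint, 2026. Cited from memory; no result of it is used.

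J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 2021.

## Appendix A. The certificate bound (proof of Lemma 4)

Let $\Psi_0\triangleq0$ and $\Psi_t\triangleq\max_p\{t\gamma_t(p)-\langle p,\widehat\ell_t\rangle\}$, where $p$ ranges over the distributions on the leaves of round $t$. Sums over $v$ run over the cells with $\mu_t(v)>0$.

**Step 1: Effect of one update.** The function $F_t(\cdot,\mu_t)$ is differentiable at its maximizer $q_t$. First-order optimality and the identity
$$\sqrt p-\sqrt q-\frac{p-q}{2\sqrt q}=-\frac{(\sqrt p-\sqrt q)^2}{2\sqrt q}$$
give, for every distribution $p$,
$$F_t(p,\mu_t)\le F_t(q_t,\mu_t)-\frac{3\sqrt t}2\sum_v\mu_t(v)\frac{\big(\sqrt{p(v)}-\sqrt{q_t(v)}\big)^2}{\sqrt{q_t(v)}}.$$
For real numbers $p,z\ge0$ and $q>0$, we have $(q-p)z\le2\sqrt q(\sqrt q-\sqrt p)z$. Maximizing a quadratic in $\sqrt q-\sqrt p$ then gives
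$$(q-p)z-\frac{3\sqrt t}{2\sqrt q}(\sqrt q-\sqrt p)^2\le\frac{2q^{3/2}z^2}{3\sqrt t}.$$
Since $t\gamma_t(p)-\langle p,\widehat\ell_t\rangle\le F_t(p,\mu_t)-\sum_v\mu_t(v)p(v)z_t(v)$ and $z_t(v)\ge0$, we obtain
$$\Psi_t\le F_t(q_t,\mu_t)-A_t+B_t,$$
where
$$A_t\triangleq\sum_v\mu_t(v)q_t(v)z_t(v),\qquad B_t\triangleq\frac2{3\sqrt t}\sum_v\mu_t(v)q_t(v)^{3/2}z_t(v)^2.$$

**Step 2: Growth of the regularizer.** For $t\ge2$, let $q'$ be the distribution induced by $q_t$ on the leaves of round $t-1$. Then $\langle q',\widehat\ell_{t-1}\rangle=\langle q_t,\widehat\ell_{t-1}\rangle$. Every cut allowed at round $t-1$ is allowed at round $t$, so $\gamma_{t-1}(q')\ge\gamma_t(q_t)$. Therefore
$$F_t(q_t,\mu_t)=t\gamma_t(q_t)-\langle q_t,\widehat\ell_{t-1}\rangle\le\Psi_{t-1}+\gamma_t(q_t),$$
and this also holds for $t=1$.

The point mass on the leaf of $x$ shows that $\Psi_T\ge-\widehat\ell_T(x)$. Summing Steps 1 and 2 gives, on every trajectory,
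$$\sum_{t\le T}\Big(A_t-\sum_{v\ni x}\mu_t(v)z_t(v)\Big)\le\sum_{t\le T}\big(\gamma_t(q_t)+B_t\big).\tag{9}$$

**Step 3: Expectations.** Since $\sum_{v\ni x_t}\mu_t(v)=1=\sum_v\mu_t(v)q_t(v)$,
$$A_t=2-r_t-\sum_v\mu_t(v)b_vq_t(v).$$
For $v\ni x$,
$$\mathbb E_t[z_t(v)]=2-\mathbb E_t[f_t(x_t)\mid x_t\in v]-b_v\le2-\underline f_t(x).$$
Finally, $\mathbb E_t[z_t(v)^2]\le1/q_t(v)+3\le4/q_t(v)$, so
$$\mathbb E_t[B_t]\le3\sum_v\mu_t(v)\sqrt{q_t(v)/t}.$$
The event $\{T\ge t\}$ is known before the draw of $x_t$. Taking expectations in (9) thus gives
$$\mathbb E\sum_{t\le T}\big(\underline f_t(x)-f_t(x_t)\big)\le\mathbb E\sum_{t\le T}\big(\gamma_t(q_t)+\gamma_t(q_t,\mu_t)\big)=\mathbb E\sum_{t\le T}c_t.\qquad\blacksquare$$

## Appendix B. Detailed regret analysis for PRO

### B.1. Preliminaries

We condition on the history before round $s$ and let the episode run until round $n$. The actual episode agrees with this run until it stops. We write $X_J(t)\triangleq X(J\cap[s,t])$ and omit $t$ for completed blocks.

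The function $\beta$ is increasing, concave and subadditive, and $\beta(\tau)/\sqrt\tau$ is nondecreasing. Since $\omega(\tau)\ge\sqrt\tau$ for $\tau\ge1$,
$$\beta(|J|)\ge504\,\omega(|J|)+2\sigma_J.\tag{10}$$

*Independence.* Let $\xi_J$ indicate that $J$ is activated. Because the environment is oblivious, we may generate the run of each challenger, on the rounds of its block that carry its label, whether or not the block is activated.

Let $\mathcal G$ be generated by all the labels and by the run of the main copy. Every $\delta_u$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $\xi_J$ and the runs of the challengers are mutually independent, and each challenger faces a fixed sequence of functions. If $J\cap[s,t]$ lies in one phase, (3) gives
$$\mathbb E[Y_J(t)\mid\mathcal G]\le252\,\omega(|J|)+22\Lambda(J\cap[s,t]).\tag{11}$$

*Concentration.* Consider an active block $J$ of level $j$. At round $u\in J$, the increment of $Z_J+Y_J$ lies in $[-1,2]$. Its conditional mean, before $\iota_u$ is drawn, is
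$$\frac{f_u^\star-(f_u^\star-\delta_u)}{N+1}=\frac{\delta_u}{N+1}.$$
By the Azuma–Hoeffding inequality, for each $t$, the bound
$$|Z_J(t)+Y_J(t)-X_J(t)|\le\sigma_J\tag{12}$$
fails with probability at most $2\exp(-2\sigma_J^2/(9|J|))\le2n^{-5}$. There are at most $n^2$ pairs of a level and a round. So the event $\mathcal E$ that (12) holds for all active blocks and all $t$ has probability at least $1-2n^{-3}$.

### B.2. A small score implies a small regret (proof of Lemma 9)

On $\mathcal E$, we have $Y_J(t)\le X_J(t)+|Z_J(t)|+\sigma_J$. Each round lies in at most $N$ eligible blocks, so summing over the active blocks that have started proves (8). We prove (7) in three steps.

**Step 1: Heavy blocks.** Call a block $J\subseteq[s+1,n]$ *heavy* if it lies in one phase and
$$X(J)\ge44\Lambda(J)+2\beta(|J|).$$
A block of length one is never heavy, so heavy blocks are eligible. Heaviness is $\mathcal G$-measurable.

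Call a heavy block *successful* if it is active and $Y_J\le504\,\omega(|J|)+44\Lambda(J)$. By (11) and Markov's inequality, given $\mathcal G$, heavy blocks are successful independently, each with probability at least $1/(2\sqrt{k_J})$. On $\mathcal E$, (10) and (12) show that a successful block has
$$Z_J-\sigma_J\ge X(J)-Y_J-2\sigma_J\ge\beta(|J|).$$

**Step 2: The score detects heavy blocks.** Let $\tau\triangleq t-s+1$ and
$$U_t\triangleq\sum_{J\subseteq[s,t]\text{ heavy}}\beta(|J|),\qquad\widehat U_t\triangleq\sum_{J\subseteq[s,t]\text{ successful}}\sqrt{k_J}\,\beta(|J|).$$
By Step 1, $\widehat U_t\le W_t$ on $\mathcal E$.

Given $\mathcal G$, the variable $\widehat U_t$ has mean at least $U_t/2$. It is a sum of independent nonnegative terms, each at most $\sqrt{k_J}\beta(|J|)\le\beta(k_J|J|)\le\beta(\tau)$. The multiplicative Chernoff bound gives
$$\mathbb P\big(\widehat U_t<U_t/4\mid\mathcal G\big)\le\exp\big(-U_t/(16\beta(\tau))\big),$$
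which is at most $n^{-4}$ when $U_t\ge64\beta(\tau)\ln n$. Hence, with probability at least $1-3n^{-3}$, the event $\mathcal E$ holds and, for all $t$,
$$U_t\le4W_t+64\beta(\tau)\ln n.\tag{13}$$

**Step 3: Heavy blocks account for the regret.** Intersect $[s+1,t]$ with the phases. Each resulting interval $I'$ is the disjoint union of its maximal blocks, with at most two of each length. The sum of $\beta(|J|)$ over these blocks is at most
$$2\beta(|I'|)\sum_{i\ge0}2^{-i/2}\le7\beta(|I'|).$$

Starting from these blocks, replace every heavy block by its two halves until no heavy block remains. Each final block satisfies $X(J)\le44\Lambda(J)+2\beta(|J|)$. It is either an initial block or one of the two halves of a heavy block. Adding round $s$, we get
$$X([s,t])\le1+44\Lambda([s,t])+14\sum_I\beta(|I\cap[s,t]|)+4U_t.$$
Inserting (13) and using $1\le\beta(\tau)\le\sum_I\beta(|I\cap[s,t]|)$ proves (7). ∎

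### B.3. The score inside a phase (proof of Lemma 10)

Let $\tau\triangleq t-s+1$ and $\Lambda'\triangleq\Lambda([s,t])$. On $\mathcal E$, active blocks satisfy
$$|Z_J(u)|\le\sigma_J+X_J(u)+Y_J(u),\qquad(Z_J(u)-\sigma_J)_+\le X_J(u).$$
These upper bounds are nondecreasing in $u$. So on $\mathcal E$,
$$\max_{u\le t}W_u\le\overline W\triangleq\Gamma_t+\sum_J\xi_J\Big(2\sigma_J+Y_J(t)+(1+\sqrt{k_J})X_J(t)\Big),$$
where the sum runs over the eligible blocks started by round $t$.

The expectation of $X([s,t])$ equals the expected regret of the main copy on the rounds with label $0$. Applying (3), and (6) with $m=0$, conditionally on the labels shows that $\mathbb E[X([s,t])]$ and $\mathbb E[\Gamma_t]$ are both at most $\beta(\tau)/2+22\Lambda'$.

Since $\xi_J$ is independent of $\mathcal G$, the terms in $X_J(t)$ have total expectation at most $2N\,\mathbb E[X([s,t])]$. By (10) and (11),
$$\mathbb E\big[\xi_J(2\sigma_J+Y_J(t))\big]\le\beta(|J|)/\sqrt{k_J}+22\Lambda(J\cap[s,t]).$$
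At level $j$, the indices satisfy $1\le k_J-1\le\tau/2^j$. The level is thus empty unless $2^j\le\tau$, in which case its terms $\beta(|J|)/\sqrt{k_J}$ sum to at most $2\sqrt{\tau/2^j}\,\beta(2^j)\le2\beta(\tau)$. Altogether,
$$\mathbb E[\overline W]\le(2N+1)\big(\beta(\tau)/2+22\Lambda'\big)+N\big(2\beta(\tau)+22\Lambda'\big)\le4N\big(\beta(\tau)+22\Lambda'\big).$$
By Markov's inequality, the score reaches $M$ with probability at most $1/4+2n^{-3}\le1/2$. ∎

### B.4. Proof of Theorem 7

Let $\Sigma$ be the sum of the thresholds of all episodes. Let $M^\star$ be the smallest power of two that is at least $16N(\beta(n/L)+22\Lambda/L)$, and let
$$Q\triangleq L\,\omega(n/L)+\Lambda=(\kappa L)^{\frac1{d+2}}n^{\frac{d+1}{d+2}}+\Lambda.$$
In this proof, $O(\cdot)$ hides only numerical constants. We have $LM^\star=O((\ln n)^{3/2}Q)$. If $M^\star>n$, the theorem follows from $R_n\le n$. We may therefore assume that $M^\star$ is one of the candidate thresholds.

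**Step 1: Sum of the thresholds.** Split the rounds into *windows* by cutting after:

- the last round of each phase;
- each multiple of $\lceil n/L\rceil$;
- the first round $t$ with $\Lambda([1,t])\ge i\Lambda/L$, for each $i=1,\dots,L$.

There are at most $3L$ windows, each inside one phase. Without its last round, a window has length at most $n/L$ and deviation at most $\Lambda/L$.

By Lemma 10, an episode with threshold $M^\star$ is the last episode to start in its window with conditional probability at least $1/2$. Each window has at most one last episode, so the final count satisfies $\mathbb E[n_{M^\star}]\le6L$.

The selection rule, applied at the last use of a threshold $M$, gives $n_MM\le(n_{M^\star}+1)M^\star$ for the final counts. Hence
$$\mathbb E[\Sigma]\le7(N+1)LM^\star=O\big((\ln n)^{5/2}Q\big).$$

**Step 2: An episode within its first phase.** Consider an episode $[s,T]$ with threshold $M$. Let $T'$ be the earlier of $T$ and the end of the phase containing $s$.

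The event $\{u\le T'\}$ is determined before round $u$. So, given the history before $s$, the expectation of $X([s,T'])$ equals the expected regret of the main copy on its rounds in $[s,T']$. Conditionally on the labels, Lemma 4 applies to the number of these rounds. The certificates sum to at most $M+8$, because the score is below $M$ before the last round of the episode.

Together with (2), this bounds the conditional expectation of $X([s,T'])$ by that of $9M+2\Lambda([s,T'])$. Over all episodes, these parts contribute at most $9\,\mathbb E[\Sigma]+2\Lambda$.

**Step 3: Episodes that meet several phases.** There are at most $n$ episodes, so (7) and (8) hold in all of them with probability at least $1-3n^{-2}$. The complementary event adds at most $1$ to the expectation of any quantity bounded by $n$.

For an episode that meets several phases, apply (7) at $t=T-1$, where $W_t<M$, and add $1$ for round $T$. Each phase meets at most two such episodes, so they give at most $2L$ disjoint intersections with phases. By concavity, the corresponding values of $\beta$ sum to at most $2L\beta(n/L)$. Adding Step 2, we obtain
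$$\mathbb E[X([1,n])]\le26\,\mathbb E[\Sigma]+46\Lambda+542\,L\beta(n/L)\ln n+1=O\big((\ln n)^{5/2}Q\big).$$

**Step 4: Conclusion.** The rounds played from the distribution of a main copy have expected regret at most $(N+1)\,\mathbb E[X([1,n])]$. For the rounds played by challengers, apply (8) before the last round of each episode and add $1$ for that round. Their expected regret is at most $N\,\mathbb E[X([1,n])]+2\,\mathbb E[\Sigma]+1$. Therefore $\mathbb E[R_n]=O((\ln n)^{7/2}Q)$. ∎

## Appendix C. Proof of Theorem 11

We use Bernoulli rewards and the change-of-measure argument of Auer et al. (2002).

**Step 1: A family of functions.** Let $\eta\triangleq\min(1,\nu)/4$. Take integers $0\le k\le m$ with $m\ge1$, and set $j\triangleq(\lceil k(1-d/D)\rceil-1)_+$. Fix a cell $u$ of depth $j$. The number of its descendants of depth $m$ is
$$A\triangleq K^{m-j}\ge\max\big(2,\ \rho^{-Dm+(D-d)k}\big).$$
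For such a descendant $w$, with representative $x_w$, and for $i\in\{k,m\}$, define, with $l=h(x_w,y)$,
$$\varphi_{w,i}(y)\triangleq\begin{cases}1/2-\eta\rho^l&\text{if }l<j,\\1/2&\text{if }j\le l<i,\\1/2+\eta(\rho^i-\rho^l)&\text{if }l\ge i.\end{cases}$$
These functions take values in $[1/4,3/4]$ and are maximal at $x_w$. The gap at $y$ is at most $2\eta\rho^l$, so they satisfy Assumption 1. Also, $\|\varphi_{w,m}-\varphi_{w,k}\|_\infty\le\rho^k$.

We check that $\varphi_{w,k}\in\mathcal F(x_w)$. Let $m_1\triangleq\lceil\ln(3\nu/\eta)/\ln(1/\rho)\rceil$, and consider a cell of depth $h$ counted in Definition 1. Unless the cell contains $x_w$, the value $l$ is constant on it.

- If $l\notin[j,k)$, the gap is at least $\eta\rho^l$, so $l\ge h-m_1$. There are at most $K^{m_1}$ such cells, including the one that contains $x_w$.
- If $l\in[j,k)$, the gap is $\eta\rho^k$, so $k\ge h-m_1$. These cells lie in $u$, so there are at most $K^{h-j}\le K^{m_1+1}\rho^{-dh}$ of them.

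Thus $C_0\triangleq2K^{m_1+1}$ suffices.

**Step 2: Regret on the family.** Let $f_t=\varphi_{w,m}$ for all $t$, and suppose that
$$2n\rho^{(D+2)m}\le\rho^{(D-d)k}.\tag{14}$$
Let $\varepsilon\triangleq\eta\rho^m$, so that $32n\varepsilon^2\le A$. Let $T_w$ count the plays in $w$.

Replacing the values of $\varphi_{w,m}$ on $w$ by $1/2$ gives a function that does not depend on $w$. Denote the law of the interaction under this function by $\mathbb P_0$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_w)\le4\varepsilon^2\,\mathbb E_0[T_w]$. By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_w\mathbb E_w[T_w]\le\frac nA+n\varepsilon\sqrt{\frac{2n}A}\le\frac{3n}4.$$
Each play outside $w$ costs at least $\varepsilon$. The expected regret, averaged over $w$, is therefore at least $\eta n\rho^m/4$. Since $\underline f_t(x_w)=f_t^\star$, this also bounds from below the left-hand side of (4) at $x=x_w$.

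**Step 3: Proof of (ii).** First take $k=m$, the smallest integer with $2n\rho^{(d+2)m}\le1$. Then (14) holds, the reference $g_t=f_t$ has deviation zero, and the average regret is at least $(\eta\rho/8)\,n^{(d+1)/(d+2)}$. This proves (ii) when $\Lambda\le n^{(d+1)/(d+2)}$.

For larger $\Lambda$, let $k$ be the smallest integer with $\rho^k\le\Lambda/n$, and let $m$ be the smallest integer satisfying (14). Then $m\ge1$. Also $m\ge k$: otherwise (14) would give $2n\rho^{(d+2)(k-1)}\le1$, whereas $\rho^{k-1}>\Lambda/n\ge n^{-1/(d+2)}$.

The reference $g_t=\varphi_{w,k}$ has deviation at most $\Lambda$. By the minimality of $k$ and $m$,
$$\frac{\eta n\rho^m}4\ge\frac{\eta\rho^2}8\,n^{\frac{d+1}{D+2}}\Lambda^{\frac{D-d}{D+2}}.$$

**Step 4: Proof of (i).** It suffices to obtain each of the two terms separately.

For the first term, concatenate $L$ independent draws of the first construction of Step 3, each of length $\lfloor n/L\rfloor$, and prolong the last one until round $n$. Step 2 applies to each segment conditionally on the past. The expected regret is at least $(\eta\rho/16)\,L^{1/(d+2)}n^{(d+1)/(d+2)}$.

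For the second term, fix one function $g=\varphi_{w,k}$ as the reference. Draw a cell $w'$ uniformly among at least $2n$ cells of equal depth. For $t\le\Lambda$, let $f_t=1$ on $w'$ and $f_t=g$ elsewhere, and let $f_t=g$ afterwards. The deviation is at most $\Lambda$. Until it plays in $w'$, the learner behaves as it would under $g$, so it plays there with probability at most $1/2$. Its expected regret is thus at least $\lfloor\Lambda\rfloor/8$. When $\Lambda<1$, the first term already dominates. ∎

## Appendix D. Regret of HOO (proof of Proposition 6)

We recall the algorithm of Bubeck et al. (2011). In each round, HOO starts at the root and moves to a child with the largest $B$-value until it reaches a cell outside its current tree. It adds this cell and plays a point in it.

Let $T_v(t)$ count the rounds up to $t$ whose path visits $v$, and let $\widehat\mu_v(t)$ be their mean reward. For cells in the tree,
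$$U_v(t)=\widehat\mu_v(t)+\sqrt{\frac{2\ln t}{T_v(t)}}+\nu\rho^{h(v)},\qquad B_v(t)=\min\Big\{U_v(t),\max_{v'\text{ child of }v}B_{v'}(t)\Big\}.$$
Cells outside the tree have $B_v=+\infty$.

**Step 1: Concentration.** Call round $t$ *bad* if, for some cell $v$, the sum of $r_u-f(x_u)$ over its visits up to $t$ exceeds $\sqrt{2T_v(t)\ln t}$ in absolute value. Index the cells of the tree, of which there are at most $t+1$, by their time of insertion. Visits are determined before the rewards are drawn, so the Azuma–Hoeffding inequality applies to each index and each number of visits. This gives
$$\mathbb P(t\text{ is bad})\le2t(t+1)t^{-4}\le4t^{-2}.$$
Let $\tau$ be the last bad round up to $n$, or $0$ if there is none. Then $\mathbb E[\tau]\le4(1+\ln n)$.

**Step 2: Total regret of a cell.** If $t$ is not bad, Assumption 1 gives $U_v(t)\ge f^\star$ for every cell of the tree that contains $x^\star$. The $B$-value of the root is then at least $f^\star$. Since $B$-values do not decrease along the path of round $t+1$, every cell of the tree on that path has $U_v(t)\ge f^\star$.

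Suppose that the last visit to a cell $v$ comes after round $\tau+1$. Applying the above just before that visit shows that the total regret of all the rounds visiting $v$ is at most
$$1+\nu\rho^{h(v)}T_v(n)+\sqrt{8T_v(n)\ln n}\le1+2a_vT_v(n)+\frac{2\ln n}{a_v}$$
for any $a_v\ge\nu\rho^{h(v)}$.

**Step 3: Summing over a cut.** Let $n\ge3$ and $\varepsilon\triangleq(\kappa\ln n/n)^{1/(d+2)}$. If $\varepsilon\ge1$, the claim is trivial. Otherwise, take $\mathcal C$ and $(a_v)$ from Lemma 5 with $m=0$.

At most $|\mathcal C|$ paths end strictly above the cut, because each adds a different cell. The cells of the cut whose last visit is at most $\tau+1$ account for at most $\tau+1$ rounds. Lemma 5 gives $\sum_{v\in\mathcal C}a_vT_v(n)\le\varepsilon n+R_n/3$, and we have $|\mathcal C|\le\max(1,\nu)\sum_{v\in\mathcal C}1/a_v$. Therefore
$$R_n\le\tau+1+2\varepsilon n+\tfrac23R_n+2\big(\max(1,\nu)+\ln n\big)\kappa\,\varepsilon^{-(d+1)}.$$
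Rearranging and taking expectations gives (1). ∎
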